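# Identifying Selective Entry in Linear Cournot Oligopoly without Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Cournot oligopoly with linear demand and bounded private costs, in which firms see a signal of their cost before paying to enter. Point identification of this model has relied on an observed, continuous shifter of the entry cost. We show that no shifter, or any other covariate, is needed. Suppose that potential entrants form groups of at least three symmetric firms, entry is selective, equilibria are interior and symmetric within groups, and entry costs are independent of the other shocks. Under a regularity condition, entry decisions, prices and outputs identify demand, the common shocks and the distribution of the unobserved entry thresholds. If the thresholds vary continuously, the data also identify the marginal entrant's costs over the range of thresholds, the joint distribution of entry costs, and the rule that picks an equilibrium. Identification can fail with two firms, without selection, or when entry costs depend on the technology shock. It can also fail if we observe the entrants' costs instead of their outputs.

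**JEL classification:** C14, C57, D43, L13.

**Keywords:** Cournot Oligopoly, Private Information, Selective Entry, Unobserved Heterogeneity, Identification.

## 1 Introduction

The firms in a market are those that expected to do well there. A policy that encourages entry therefore changes both the number of competitors and their efficiency. To evaluate it, we need the costs of the marginal entrant, whereas the data describe the average entrant.

The usual remedy is an observed variable that moves entry and leaves production costs unchanged. For auctions, Gentry and Li (2014) show that such variation yields bounds, which collapse to a point when the variation is continuous. Aryal and Zincenko (2021, Supplementary Appendix) bring selective entry to a Cournot oligopoly with private costs and unobserved demand and technology shocks. To recover the distribution of costs given signals, they assume that firms are symmetric and that the entry cost is a function of an observed continuous variable.

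In their model, however, the entry cost already varies across markets, independently of the other shocks. It would be a valid instrument if we could see it. This article asks whether we need to see it.

Our main result is that we do not. We allow several groups of firms, each with its own cost distribution and its own unobserved entry cost. Entry costs may be correlated across groups, and the entry game may have several equilibria. We require at least three symmetric firms per group, selective entry, interior equilibria that are symmetric within groups, and a regularity condition. We keep the linear demand, the bounded costs and the independence of entry costs from the other shocks. Theorem 1 shows that if entry thresholds vary continuously, the data identify the joint distribution of entry costs, thresholds and market outcomes. Observing the entry cost in every market would identify nothing more.

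The source of identification is strategic. When entry is cheap, each entrant infers that its rivals are weak and produces more. The entry cost is sunk, yet it shifts the whole range of outputs. The technology shock shifts this range too, and the main difficulty is to separate the two. We do so by using the fact that beliefs about rivals are correct on average.

Theorem 2 shows what drives the result. Identification can fail with two potential entrants, so three is the smallest number that guarantees it. It can fail without selection, which is thus a help here rather than an obstacle. It can fail if the entry cost depends on the technology shock. Finally, it can fail for a researcher who sees the common shocks and every entrant's cost, but no outputs. Outputs reveal what firms believe about their rivals, and a few cost draws do not.

Our article contributes to two strands of research. The first studies entry with unobserved heterogeneity. Ciliberto, Murry and Tamer (2021) estimate a parametric, partially identified model of entry and pricing. Aguirregabiria and Mira (2019) and Aguirregabiria, Iaria and Sokullu (2023) use finitely many latent market types and exclusion restrictions to recover payoffs. We rely on linear post-entry competition, but we allow a continuum of latent types and need no covariate.

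The second strand studies mixtures. Krasnokutskaya (2011) treats a separable common shock. Hu, McAdams and Shum (2013) and D'Haultfœuille and Février (2015) treat a scalar nonseparable shock that moves the support of the outcomes, and Gentry and Li (2014) extend their own analysis to nonseparable heterogeneity. Our model has both kinds of shock at once, so the support does not reveal the latent state. We borrow three tools. Conditioning on extreme outcomes is used by Aryal and Zincenko (2021) and, for extreme gaps, by Luo (2026). The identity of Kotlarski (1967) is extended to mean-independent errors by Schennach (2004). Trapping a latent variable between two outcomes and reading a third is due to D'Haultfœuille and Février (2015). The new steps are to separate the two shocks through equilibrium beliefs, and to recover the entry thresholds by comparing markets with different numbers of entrants.

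Section 2 presents the model and Section 3 the identification result. Section 4 gives simple estimators, Section 5 discusses the assumptions, and Section 6 concludes. Proofs are in Appendix A.

**Notation.** Vectors are in boldface, and $x^+$ is the sum of the elements of $\mathbf x$. We write $\mathbf e_g$ for the $g$th unit vector, $\boldsymbol\iota$ for a vector of ones, $F_X$ for the distribution of $X$, and $\mathbf i$ for the imaginary unit.

## 2 Model

There are $G\ge1$ groups, and group $g$ has $n_g$ potential entrants. Payoffs are as in Aryal and Zincenko (2021). The price is $P=U-\beta Q^+$, and firm $i$'s variable cost of producing $q$ is
$$(V_i+W)q+\tfrac{\lambda}{2}q^2,$$
where $\beta>0$ and $\lambda\ge0$. Here $U$ is a demand shock, $W$ is a common technology shock, and $V_i$ is a private cost.

The game has two stages. In the first, all firms observe the entry costs $\mathbf C=(C_1,\dots,C_G)$ and a payoff-irrelevant variable $\xi$. Firm $i$ privately observes a signal $S_i$, and firms simultaneously decide whether to pay their group's entry cost. In the second stage, each entrant observes who entered, $(U,W)$ and its own $V_i$. Entrants then choose outputs simultaneously.

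**Assumption 1.**

(i) $(U,W)$, $(\mathbf C,\xi)$ and the pairs $(S_i,V_i)$ are mutually independent. The pairs are identically distributed within each group, and $S_i$ is uniform on $[0,1]$.

(ii) $(U,W)$ has finite second moments, $\mathbb E[W]=0$, and $\mathrm{cov}(U,U-W)\neq0$.

(iii) In group $g$, the CDF $F_g(\cdot|s)$ of $V_i$ given $S_i=s$ has support $[\underline v_g,\bar v_g]$ for all $s\in(0,1)$, where $0\le\underline v_g<\bar v_g<\infty$. Moreover, $F_g(v|s)$ is nonincreasing in $s$, and its mean $\mu_g(s)$ is continuous.

Part (ii) allows $U$ and $W$ to be correlated. It holds, in particular, if they are uncorrelated and $U$ is not constant.

**Assumption 2.** Firms play a perfect Bayesian equilibrium with the following properties.

(i) A firm in group $g$ enters if and only if $S_i\le R_g$. The vector of thresholds $\mathbf R$ is a measurable function of $(\mathbf C,\xi)$, and its support is a compact subset of $(0,1)^G$.

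(ii) Every entrant produces a positive amount, whatever its cost.

If several such equilibria exist, $\xi$ may pick among them in any way. The distribution of $\mathbf R$ given $\mathbf C$ describes this choice. We write $\mathscr R_g$ for the support of $R_g$.

At threshold $r$, the cost of an entrant from group $g$ has CDF and mean
$$F_g^*(v;r)=\frac1r\int_0^rF_g(v|s)\,ds,\qquad \mathfrak m_g(r)=\frac1r\int_0^r\mu_g(s)\,ds. \tag{1}$$
Let $M_g=\mathfrak m_g(R_g)$, and let $K_g$ be the number of entrants from group $g$. Given $\mathbf R$, the $K_g$ are independent and binomial with parameters $(n_g,R_g)$. Given $(\mathbf R,\mathbf K)$, the entrants' costs are independent draws from the distributions $F_g^*(\cdot;R_g)$. Define
$$\alpha_k=\frac{\lambda+2\beta}{\lambda+(k+1)\beta},\qquad \gamma_k=1-\alpha_k,\qquad z^{\mathbf k}_g(\mathbf m)=\frac{\beta}{\lambda+\beta}\Big(m_g-\alpha_{k^+}\sum_{g'}k_{g'}m_{g'}\Big).$$

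**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. If $\mathbf K=\mathbf k$, the output of an entrant $i$ from group $g$ satisfies*
$$(\lambda+2\beta)Q_i=\alpha_{k^+}(U-W)-V_i-z_g^{\mathbf k}(\mathbf M). \tag{2}$$
*Moreover, $C_g=\Pi_g(\mathbf R)$ for every $g$, where*
$$\Pi_g(\mathbf r)=\sum_{\mathbf k}\frac{p_g(\mathbf k;\mathbf r)}{2(\lambda+2\beta)}\int\mathbb E\Big[\big\{\alpha_{k^+}(U-W)-v-z_g^{\mathbf k}(\mathbf m)\big\}^2\Big]F_g(dv|r_g). \tag{3}$$
*Here $\mathbf m=(\mathfrak m_1(r_1),\dots,\mathfrak m_G(r_G))$, and $p_g(\mathbf k;\mathbf r)$ is the probability of $\mathbf K=\mathbf k$ at thresholds $\mathbf r$, given that a particular firm of group $g$ enters. Conversely, under Assumption 1, these conditions describe an equilibrium whenever the outputs in (2) are positive.*

The outputs in (2) are positive if, for example, $U-W>(n^++1)\max_g\bar v_g$.

## 3 Identification

The researcher knows the groups and the distribution of $(\mathbf K,P,\mathbf Q)$, where $\mathbf Q$ lists the entrants' outputs. No price is needed when nobody enters. A *structure* consists of $\beta$, $\lambda$, $F_{U,W}$, the distributions $F_g$, and $F_{\mathbf C,\mathbf R}$. An object is *identified* if it is the same in all structures that satisfy the stated assumptions and generate the same distribution of the data.

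**Assumption 3.** For every $g$, (i) $n_g\ge3$, and (ii) $\mu_g$ is strictly increasing.

Part (ii) says that entry is selective. It implies that $\mathfrak m_g'(r)=[\mu_g(r)-\mathfrak m_g(r)]/r$ is positive and continuous. Hence $\mathfrak m_g$ has a continuously differentiable inverse, which we denote by $\mathfrak r_g$.

For intuition, consider a market whose $k$ entrants all come from group $g$. Then (2) reduces to
$$(\lambda+2\beta)Q_i=\alpha_k(U-W)+\gamma_kM_g-V_i, \tag{4}$$
and $\gamma_k>0$ for $k\ge2$. Given $U$, outputs lie in a window of fixed length whose position depends on $W$ and $M_g$. Two firms at opposite ends of the window reveal its position. A third firm then reveals a draw from the cost distribution. The shock $W$ moves the window without changing that distribution. In contrast, $M_g$ moves the window and is also the mean of the draw. This difference separates the two. We then learn the threshold behind each value of $M_g$ from the odds of three entrants against two.

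### Demand and Cost Parameters

We number the entrants of each group in the order of their indices.

**Lemma 2.** *Suppose that Assumptions 1, 2 and 3(i) hold, and fix $g$. Conditional on $\mathbf K=2\mathbf e_g$, $\beta$ is the only number $b$ for which $P+bQ^+$ is independent of $Q_1-Q_2$. Moreover,*
$$\lambda=\beta\,\frac{4c_3-3c_2}{c_2-c_3},\qquad\text{where } c_k=\mathrm{cov}(Q_1,P+\beta Q^+\mid\mathbf K=k\mathbf e_g). \tag{5}$$

Variation in the number of entrants thus replaces the assumption of Aryal and Zincenko (2021) that $U$ and $W$ are uncorrelated. From now on, we can treat $U=P+\beta Q^+$ and
$$X_i=\alpha_{K^+}U-(\lambda+2\beta)Q_i$$
as observed. By (2),
$$X_i=\alpha_{K^+}W+Y_i,\qquad\text{where } Y_i=V_i+z_g^{\mathbf K}(\mathbf M). \tag{6}$$

### Distribution of the Common Shocks

Kotlarski's lemma does not apply to (6), because the $Y_i$ are dependent. Nor can we merge $W$ and $\mathbf M$ into one common factor, because the distribution of $V_i$ depends on $\mathbf M$.

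Instead, take markets with $\mathbf K=3\mathbf e_g$, and condition on $X_2-X_1$ approaching its largest possible value, $L_g=\bar v_g-\underline v_g$. Along a subsequence, $(X_1,X_3-X_1)$ converges in distribution to a pair $(Z,D)$ with
$$Z=\alpha_3(\underline v_g+W)-\gamma_3N,\qquad \mathbb E[D|N]=N,\qquad (N,D)\perp(U,W). \tag{7}$$
Here $N$ is the limit of $M_g-\underline v_g$. The conditioning distorts the distribution of $M_g$ in an unknown way. This does no harm, because it leaves the distribution of $(U,W)$ unchanged and keeps beliefs about the third firm correct.

**Lemma 3.** *Under Assumptions 1, 2 and 3(i), $F_{U,W}$ and the endpoints $\underline v_g$ and $\bar v_g$ are identified. So is the distribution of $\mathbf Y$ given $\mathbf K=\mathbf k$, for every $\mathbf k\neq\mathbf 0$.*

### Distributions of Entrants' Costs

Let $\mathscr M_g$ be the support of $M_g$. For $m\in\mathscr M_g$, let $H_g(\cdot|m)=F_g^*(\cdot;\mathfrak r_g(m))$. This is the entrants' cost distribution, indexed by its mean. Write $Y_{gj}$ for the value of $Y_i$ for the $j$th entrant from group $g$, and define the event
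$$B_g(z,\delta)=\{Y_{g1}<\underline v_g+z+\delta,\ \ Y_{g2}>\bar v_g+z-\delta\}.$$
This event traps the shift $z_g^{\mathbf K}(\mathbf M)$ within $\delta$ of $z$.

**Lemma 4.** *Suppose that Assumptions 1–3 hold, and condition on $\mathbf K=3\mathbf e_g$. Then $m\in\mathscr M_g$ if and only if $B_g(-\gamma_3m,\delta)$ has positive probability for all $\delta>0$. In that case, the distribution of $Y_{g3}+\gamma_3m$ given this event converges weakly to $H_g(\cdot|m)$ as $\delta\downarrow0$. Hence $\mathscr M_g$ and $H_g$ are identified.*

### Thresholds and Entry Costs

It remains to find how often each value of $\mathbf M$ occurs and which thresholds produce it. Define the measures
$$\pi_{\mathbf k}(d\mathbf m)=\mathbb P(\mathbf M\in d\mathbf m,\ \mathbf K=\mathbf k).$$

**Assumption 4.** At least one of the following conditions holds.

(i) In every group, $\inf_{v<\bar v_g}\mathbb P(S_i\le s\mid V_i>v)>0$ for all $s>0$.

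(ii) $\mathbf R$ has a density that is continuous almost everywhere.

Condition (i) says that even the least efficient firms sometimes receive good signals. It holds if the copula density of $(S_i,V_i)$ is bounded away from zero, and it does not restrict the distribution of $\mathbf R$. Condition (ii) does not restrict the tails of the copula. With one group, it holds if $\Pi_1$ has a continuous negative derivative and $C_1$ has a continuous density on an interval. The researcher need not know which condition holds.

**Lemma 5.** *Under Assumptions 1–4, $\pi_{\mathbf k}$ is identified whenever $k_g\ge2$ for all $g$.*

Because entry is binomial given $\mathbf R$,
$$\frac{d\pi_{2\boldsymbol\iota+\mathbf e_g}}{d\pi_{2\boldsymbol\iota}}(\mathbf m)=\frac{n_g-2}{3}\times\frac{\mathfrak r_g(m_g)}{1-\mathfrak r_g(m_g)}. \tag{8}$$
With an observed shifter, one would read the threshold from the entry rate at each value of the shifter. Equation (8) takes the place of that step and leads to our main result.

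**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

1. *The parameters $\beta$ and $\lambda$ and the distributions $F_{U,W}$ and $F_{\mathbf R}$ are identified. So is $F_g^*(\cdot;r)$, for every $g$ and every $r\in\mathscr R_g$.*
2. *The marginal entrant's cost distribution $F_g(\cdot|r)$ is identified at every point $r\in\mathscr R_g$ that is not isolated.*
3. *If no $\mathscr R_g$ has an isolated point, the joint distribution of $(\mathbf C,\mathbf R,\mathbf K,P,\mathbf Q)$ is identified. In particular, $F_{\mathbf C}$ and $F_{\mathbf R|\mathbf C}$ are identified.*

Under the condition of part 3, two structures that generate the same data would still do so if $(\mathbf C,\mathbf R)$ were recorded in every market. The restriction to signals in $\mathscr R_g$ is therefore not a cost of lacking the instrument. The functions $\Pi_g$ are then also identified on $\prod_g\mathscr R_g$. One can thus compute all equilibria under an entry tax or subsidy whose thresholds stay in this set and whose outputs are positive.

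With one group, the proof uses only duopolies, triopolies and their relative frequency.

## 4 Estimation

The proof of Theorem 1 uses deconvolution and rare events, and we do not develop a nonparametric estimator. Some features of selection, however, can be estimated from ordinary sample means.

Let $\bar Q_g$ be the average output of the entrants from group $g$, and define
$$A_g=P-(\beta+\lambda)\bar Q_g,\qquad \omega_j=\binom{K_g}{j}\Big/\binom{n_g}{j},$$
with $A_g=0$ if $K_g=0$.

**Proposition 1.** *Suppose that Assumptions 1, 2 and 3(i) hold, and fix $g$.*

1. *The quantity $\Delta_g=\mathbb E[\omega_1]\,\mathbb E[\omega_2A_g]-\mathbb E[\omega_2]\,\mathbb E[\omega_1A_g]$ is nonnegative. It is zero if and only if $M_g$ is almost surely constant.*
2. *Suppose that $\mu_g(s)=\sum_{l=0}^{J}\theta_ls^l$, that $n_g\ge2J+1$, and that $\mathscr R_g$ has more than $J$ points. Then $(\theta_0,\dots,\theta_J)$ is the unique solution of*
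$$\mathbb E[\omega_{j+1}A_g]=\sum_{l=0}^J\frac{\theta_l}{l+1}\,\mathbb E[\omega_{j+l+1}],\qquad j=0,\dots,J.$$

Part 1 gives a test of selection: $\Delta_g>0$ exactly when thresholds vary and move the entrants' mean cost. Marmer, Shneyerov and Xu (2013) test for selection in auctions using observed variation in potential competition. No observed variation is needed here. Part 2 parallels the polynomial specification that Brinch, Mogstad and Wiswall (2017) use with a discrete instrument.

Suppose that we observe $T$ independent markets, that $(U,W)$ has finite fourth moments, and that $Q^+$ and $K^+$ are correlated among markets with entrants. Since $\mathbf K$ is independent of $U$, we have $\beta=-\mathrm{cov}(P,K^+)/\mathrm{cov}(Q^+,K^+)$ in those markets. Together with (5), this makes $\Delta_g$ and the $\theta_l$ smooth functions of finitely many means. By the delta method, their sample analogues are $\sqrt T$-consistent and asymptotically normal.

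## 5 Discussion

We now examine which features of the model deliver Theorem 1. We take one group and drop its subscript.

**Theorem 2.** *In each case below, there are two structures with the stated properties. They satisfy Assumptions 1–4 except as indicated. In both, $R$ is a strictly decreasing function of $C$ and has a smooth positive density on $\mathscr R=[1/4,3/4]$.*

1. *Two firms. For $n=2$, the structures generate the same data, but $F(\cdot|r)$ differs at some $r\in\mathscr R$.*
2. *No selection. For any $n\ge3$, with $S_i$ independent of $V_i$, the structures generate the same data, but $F_C$ differs.*
3. *Dependent entry cost. For any $n\ge3$, with $W$ allowed to depend on $C$, the structures generate the same data, but $F_C$ differs.*
4. *Costs instead of outputs. For any $n\ge3$, with all assumptions satisfied, the structures generate the same joint distribution of $K$, $U$, $W$ and the entrants' costs, but $F(\cdot|r)$ differs at some $r\in\mathscr R$.*

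Parts 1, 2 and 4 have a common explanation, which is the term $\gamma_kM$ in (4). A monopolist has no rival to form beliefs about, so $\gamma_1=0$. With two potential entrants, only duopolies carry this term, and no comparison like (8) is available. Without selection, $M$ does not vary. Cost data omit the term altogether. By Theorem 1, prices and outputs do distinguish the two structures in part 4.

Part 3 shows that the entry cost must still be exogenous. Theorem 1 removes the need to observe an instrument, but it does not remove the need for one to exist.

## 6 Conclusion

In a linear Cournot oligopoly with private costs, entrants respond to what the entry cost tells them about their rivals. We have shown that this response can replace an observed entry-cost shifter, provided that entry is selective, entry costs are exogenous, and each group has at least three potential entrants.

Several questions remain open. We have assumed interior equilibria and bounded cost supports that do not depend on the signal, which excludes perfectly informative signals. Linear demand is what makes beliefs shift all of a group's outputs by the same amount, and we do not know whether the result holds without it. We also do not know the best nonparametric rate for estimating the marginal entrant's costs.

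## A Appendix: Proofs

We use the following standard fact repeatedly; see Evdokimov and White (2012) for related arguments.

**Lemma A.1.** *Let $(\mathbf A,\mathbf B)$ and $(\tilde{\mathbf A},\tilde{\mathbf B})$ be pairs of independent random vectors, with $\mathbf B$ and $\tilde{\mathbf B}$ bounded. Suppose that $\mathbf A+\mathbf B$ and $\tilde{\mathbf A}+\tilde{\mathbf B}$ have the same distribution. Then $F_{\mathbf A}=F_{\tilde{\mathbf A}}$ if and only if $F_{\mathbf B}=F_{\tilde{\mathbf B}}$.*

*Proof.* Every characteristic function is continuous and is nonzero near the origin. That of a bounded vector is real analytic. It is therefore determined by its values near the origin, and it is nonzero on a dense set. In either direction, we can cancel the common factor from the product of characteristic functions. ∎

### A.1 Proof of Lemma 1

Fix the thresholds, the set of $k$ entrants, and $(U,W)$. Let $\bar q_i$ and $m_i$ be entrant $i$'s expected output and cost. Costs are conditionally independent, so the first-order condition is
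$$(\lambda+2\beta)Q_i=U-W-V_i-\beta\sum_{j\ne i}\bar q_j. \tag{A.1}$$
Taking expectations gives $(\lambda+\beta)\bar q_i=U-W-m_i-\beta\bar q^+$. Summing over entrants gives
$$\bar q^+=\frac{k(U-W)-\sum_jm_j}{\lambda+(k+1)\beta}.$$
Substituting into $(\lambda+2\beta)(Q_i-\bar q_i)=m_i-V_i$ yields (2).

By (A.1), an entrant's expected variable profit is $(\lambda+2\beta)Q_i^2/2$. This is continuous and decreasing in $V_i$, because $Q_i>0$. Stochastic ordering implies
$$\int|F_g(v|s)-F_g(v|s')|\,dv=|\mu_g(s)-\mu_g(s')|,$$
so $F_g(\cdot|s)$ is weakly continuous in $s$. The expected profit from entry is therefore continuous and nonincreasing in the signal. An interior threshold is a best response if and only if the firm at the threshold is indifferent, that is, $C_g=\Pi_g(\mathbf R)$. For the converse, note also that profit is concave in own output. ∎

### A.2 Proof of Lemma 2

Condition on $\mathbf K=2\mathbf e_g$ and drop the subscript $g$. By (4), $Q_1-Q_2=(V_2-V_1)/(\lambda+2\beta)$. This is independent of $U=P+\beta Q^+$.

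For $b\neq\beta$, write
$$P+bQ^+=\Big[U+\frac{2\alpha_2(b-\beta)}{\lambda+2\beta}(U-W)\Big]-\frac{b-\beta}{\lambda+2\beta}\,\Sigma,\qquad \Sigma=V_1+V_2-2\gamma_2M.$$
The bracket is independent of $(V_1,V_2,M)$, and $\Sigma$ is bounded. Suppose that $P+bQ^+$ is independent of $Q_1-Q_2$. The event $\{V_2-V_1>L-\delta\}$ has positive probability for every $\delta>0$. By Lemma A.1, conditioning on it does not change the distribution of $\Sigma$.

On this event, $|V_1+V_2-\underline v-\bar v|<\delta$. Also, $M\in[\underline v,\bar v]$ and $\gamma_2=\beta/(\lambda+3\beta)\le1/3$. So $\Sigma$ lies almost surely in a fixed interval of length $2\delta+2L/3$. But for each value of $\mathbf R$, the support of $\Sigma$ is an interval of length $2L$. This is a contradiction for small $\delta$.

Finally, (4) gives $c_k=\mathrm{cov}(U,U-W)/[\lambda+(k+1)\beta]$. By Assumption 1(ii), $c_2\ne c_3$, and (5) follows. ∎

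### A.3 Proof of Lemma 3

Take two structures that generate the same data. By Lemma 2, they share $\beta$, $\lambda$ and the distribution of $(\mathbf K,U,\mathbf X)$. Condition on $\mathbf K=3\mathbf e_g$ and drop the subscript $g$, so that
$$X_j=V_j+\alpha_3W-\gamma_3M,\qquad j=1,2,3.$$
The structures share $L$, which is the upper endpoint of the support of $X_2-X_1=V_2-V_1$.

Let $E_\delta=\{X_2-X_1>L-\delta\}$. Conditional on $E_\delta$, three facts hold in each structure. First, $\underline v\le V_1<\underline v+\delta$. Second, $(U,W)$ keeps its distribution and is independent of $(M,V_1,V_3)$. Third, $\mathbb E[V_3|M]=M$, because $V_3$ is independent of $(V_1,V_2)$ given $\mathbf R$.

The pair $(M,V_3)$ takes values in a compact set. We can thus choose one sequence $\delta\downarrow0$ along which its conditional distribution converges weakly in both structures. In either structure, let $(N,D)$ have the limiting distribution of $(M-\underline v,V_3-\underline v)$ and be independent of $(U,W)$. For continuous $\phi$, the identity $\mathbb E[(V_3-M)\phi(M)|E_\delta]=0$ passes to the limit. Hence $\mathbb E[D|N]=N$.

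The conditional distribution of $(U,X_1,X_3-X_1)$ converges to that of $(U,Z,D)$, with $Z$ as in (7). Since it is a limit of observed distributions, the distribution of $(U,Z,D)$ is the same in both structures.

Let $\psi(t)=\mathbb E[e^{-\mathbf it\gamma_3N}]$. For $t$ near zero, (7) gives
$$-\mathbf i\gamma_3\frac{\mathbb E[De^{\mathbf itZ}]}{\mathbb E[e^{\mathbf itZ}]}=-\mathbf i\gamma_3\frac{\mathbb E[Ne^{-\mathbf it\gamma_3N}]}{\mathbb E[e^{-\mathbf it\gamma_3N}]}=\frac{\psi'(t)}{\psi(t)}.$$
Since $\psi(0)=1$, the structures share $\psi$ near zero. Since $N$ is bounded, they share it everywhere. By Lemma A.1, they share the distribution of $(U,\underline v+W)$. The normalization $\mathbb E[W]=0$ then gives $\underline v$, $\bar v=\underline v+L$, and $F_{U,W}$. The last claim follows by applying Lemma A.1 to (6), because $\mathbf Y$ is bounded. ∎

### A.4 Proof of Lemma 4

Take any $\mathbf k$ with $k_g\ge2$. Condition on $\mathbf K=\mathbf k$ and $\mathbf M=\mathbf m$, and put $y=z_g^{\mathbf k}(\mathbf m)-z$. The probability of $B_g(z,\delta)$ is
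$$\mathbb P(V<\underline v_g+\delta-y)\times\mathbb P(V>\bar v_g-\delta-y),\qquad V\sim H_g(\cdot|m_g). \tag{A.2}$$
Since $H_g(\cdot|m_g)$ has support $[\underline v_g,\bar v_g]$, this is positive if and only if $|y|<\delta$.

Now let $\mathbf k=3\mathbf e_g$, so that $z_g^{\mathbf k}(\mathbf M)=-\gamma_3M_g$. Conditioning on $\mathbf K=\mathbf k$ does not change the support of $M_g$, because thresholds are interior. Hence $B_g(-\gamma_3m,\delta)$ has positive probability if and only if $\mathbb P(|M_g-m|<\delta/\gamma_3)>0$. This proves the first claim.

Given this event, the third entrant's cost is drawn from a mixture of the distributions $H_g(\cdot|m')$ with $|m'-m|<\delta/\gamma_3$. That cost differs from $Y_{g3}+\gamma_3m$ by less than $\delta$. The second claim follows because $H_g(\cdot|m)$ is weakly continuous in $m$. Both characterizations use only the distribution of $\mathbf Y$, which is identified by Lemma 3. ∎

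### A.5 Proof of Lemma 5

Take two structures that generate the same data, and let $\pi$ and $\tilde\pi$ be their measures $\pi_{\mathbf k}$. By Lemma 4, both measures are carried by $\mathscr M=\prod_g\mathscr M_g$. Given $\mathbf M=\mathbf m\in\mathscr M$, the structures imply the same distribution of $\mathbf Y$. By Lemma 3, mixing this distribution with $\pi$ or with $\tilde\pi$ gives the same result.

The linear map $\mathbf z=(z_1^{\mathbf k},\dots,z_G^{\mathbf k})$ is invertible. Indeed, its determinant is $[\beta/(\lambda+\beta)]^G(1-k^+\alpha_{k^+})$, and $k\alpha_k>1$ for $k\ge2$.

*Case 1: one of the structures satisfies Assumption 4(i).* Use that structure to define $\mathfrak r_g$ and, for two independent potential entrants from group $g$,
$$\kappa_{g,\delta}=\mathbb P(V_2-V_1>L_g-\delta),\qquad T_{g,\delta}(r)=\mathbb P(S_1\le r,\ S_2\le r\mid V_2-V_1>L_g-\delta).$$
Let $\underline r>0$ be a lower bound on its thresholds. By stochastic ordering and Assumption 4(i), there is $\eta>0$ such that, for all $v$ and all $r\ge\underline r$,
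$$\mathbb P(S_1\le r,\ V_1<v)\ge\underline r\,\mathbb P(V_1<v),\qquad \mathbb P(S_2\le r,\ V_2>v)\ge\eta\,\mathbb P(V_2>v).$$
Apply the second inequality given $(S_1,V_1)$, and then the first given $V_2$. This yields $\eta\underline r\le T_{g,\delta}(r)\le1$ for $r\ge\underline r$. Each $T_{g,\delta}$ is nondecreasing. By Helly's selection theorem, there is a sequence $\delta\downarrow0$ along which every $T_{g,\delta}$ converges at all points of $[\underline r,1]$ to a limit $T_g\ge\eta\underline r$.

In either structure, given $\mathbf M=\mathbf m$, the event $E_{g,\delta}=\{Y_{g2}-Y_{g1}>L_g-\delta\}$ has probability
$$\kappa_{g,\delta}\,T_{g,\delta}(\mathfrak r_g(m_g))\big/\mathfrak r_g(m_g)^2,$$
because this probability depends only on $H_g(\cdot|m_g)$. On $E_{g,\delta}$, the variable $Y_{g1}-\underline v_g$ is within $\delta$ of $z_g^{\mathbf k}(\mathbf m)$.

For a bounded Lipschitz function $\phi$, consider
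$$\frac{1}{\prod_g\kappa_{g,\delta}}\,\mathbb E\Big[\phi(Y_{11}-\underline v_1,\dots,Y_{G1}-\underline v_G)\,1\{\mathbf K=\mathbf k\}\prod_g1_{E_{g,\delta}}\Big].$$
This quantity is the same in both structures. Letting $\delta\downarrow0$ along our sequence, dominated convergence gives
$$\int\phi(\mathbf z(\mathbf m))\prod_g\frac{T_g(\mathfrak r_g(m_g))}{\mathfrak r_g(m_g)^2}\,(\pi-\tilde\pi)(d\mathbf m)=0.$$
The product is positive, $\mathbf z$ is invertible, and $\phi$ is arbitrary. Hence $\pi=\tilde\pi$.

*Case 2: both structures satisfy Assumption 4(ii).* Each $\mathfrak m_g$ is a continuously differentiable diffeomorphism onto its image. So $\pi-\tilde\pi$ has a density $\sigma$ that is continuous almost everywhere.

Suppose that $\pi\ne\tilde\pi$. Then $\sigma$ is continuous and nonzero at some point $\mathbf m^0$. Since $\mathbf z$ is invertible, for small $\delta$ the density $\sigma$ has one strict sign on the open set
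$$O=\{\mathbf m:\ |z_g^{\mathbf k}(\mathbf m)-z_g^{\mathbf k}(\mathbf m^0)|<\delta\ \text{ for all } g\}.$$
In particular, $O\subset\mathscr M$. Let $w(\mathbf m)$ be the conditional probability of $\bigcap_gB_g(z_g^{\mathbf k}(\mathbf m^0),\delta)$ given $\mathbf K=\mathbf k$ and $\mathbf M=\mathbf m$. By (A.2), $w$ is positive on $O$ and zero elsewhere. Hence $\int w\,d\pi\ne\int w\,d\tilde\pi$, which contradicts Lemma 3. ∎

### A.6 Proof of Theorem 1

Lemmas 2 and 3 identify $\beta$, $\lambda$ and $F_{U,W}$. Since $R_g=\mathfrak r_g(M_g)$,
$$\pi_{\mathbf k}(d\mathbf m)=\prod_g\binom{n_g}{k_g}\mathfrak r_g(m_g)^{k_g}\,[1-\mathfrak r_g(m_g)]^{n_g-k_g}\,F_{\mathbf M}(d\mathbf m). \tag{A.3}$$
This gives (8), and it shows that $\pi_{\mathbf k}$ and $F_{\mathbf M}$ have the same null sets. By Lemma 5, the left side of (8) is identified almost everywhere. So $\mathfrak r_g$ is identified $F_{M_g}$-almost everywhere and, by continuity, on all of $\mathscr M_g$.

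Equation (A.3) with $\mathbf k=2\boldsymbol\iota$ now identifies $F_{\mathbf M}$, and hence $F_{\mathbf R}$. The function $\mathfrak m_g$ is identified on $\mathscr R_g=\mathfrak r_g(\mathscr M_g)$, and $F_g^*(\cdot;r)=H_g(\cdot|\mathfrak m_g(r))$ is identified by Lemma 4. This proves part 1.

For part 2, take points $r'\ne r$ of $\mathscr R_g$ that converge to $r$. By (1),
$$\frac{r'F_g^*(\cdot;r')-rF_g^*(\cdot;r)}{r'-r}=\frac1{r'-r}\int_r^{r'}F_g(\cdot|s)\,ds.$$
The left side is identified. The right side converges weakly to $F_g(\cdot|r)$, by the continuity shown in Section A.1.

For part 3, every term in (3) is now identified on $\prod_g\mathscr R_g$. Since $C_g=\Pi_g(\mathbf R)$, the distribution of $(\mathbf C,\mathbf R)$ is identified. By (2), the distribution of $(\mathbf K,P,\mathbf Q)$ given $(\mathbf C,\mathbf R)$ depends only on objects identified in part 1. ∎

### A.7 Proof of Proposition 1

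Condition (A.1) says that firm $i$'s expectation of $P-(\beta+\lambda)Q_i$ equals $V_i+W$. Hence $\mathbb E[A_g|\mathbf K,\mathbf R]=M_g$ whenever $K_g\ge1$. The binomial distribution gives $\mathbb E[\omega_j|\mathbf R]=R_g^j$. Thus, for $1\le j\le n_g$,
$$\mathbb E[\omega_j]=\mathbb E[R_g^j],\qquad \mathbb E[\omega_jA_g]=\mathbb E[R_g^jM_g].$$

If $(R_g',M_g')$ is an independent copy of $(R_g,M_g)$, then
$$\Delta_g=\tfrac12\,\mathbb E\big[R_gR_g'(R_g-R_g')(M_g-M_g')\big].$$
Since $\mathfrak m_g$ is nondecreasing, the integrand is nonnegative, and it is positive exactly when $M_g\ne M_g'$. This proves part 1.

In part 2, $\mathfrak m_g(r)=\sum_l\theta_lr^l/(l+1)$, which gives the equations. Their solution is unique because the matrix with entries $\mathbb E[R_g^{j+l+1}]$ is positive definite. Indeed, its quadratic form is $\mathbb E[R_g(\sum_lx_lR_g^l)^2]$, and a nonzero polynomial of degree at most $J$ cannot vanish on $\mathscr R_g$. ∎

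### A.8 Proof of Theorem 2

We use the Borsuk–Ulam theorem: a continuous map from a sphere centered at the origin of $\mathbb R^{d+1}$ into $\mathbb R^d$ takes the same value at some pair of points $\boldsymbol\epsilon$ and $-\boldsymbol\epsilon$. Let $\chi_1,\chi_2,\dots$ be linearly independent smooth functions with compact support in $(1/4,3/4)$.

*A family of structures.* Fix $\beta$ and $\lambda$. Let $h$ be smooth on $[0,1]$ and close to the identity in $C^2$. Let costs on $[0,1]$ have conditional density
$$f(v|s)=1+\tfrac14[sh(s)]'(2v-1).$$
This density is bounded away from zero, and $[sh(s)]'$ is strictly increasing. So Assumptions 1(iii), 3(ii) and 4(i) hold. At threshold $r$, entrants' costs have density and mean
$$f^*(v;r)=1+\tfrac14h(r)(2v-1),\qquad \mathfrak m(r)=\tfrac12+\tfrac1{24}h(r). \tag{A.4}$$
Two distinct functions $h$ that agree outside $(1/4,3/4)$ give different distributions $F(\cdot|r)$ at some $r\in\mathscr R$.

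Let $(U-a,W)$ be uniform on $[-1,1]^2$, where $a$ is a large constant. Give $R$ any smooth positive density on $\mathscr R$, and set $C=\Pi(R)$. As $a\to\infty$, the function $\Pi/a^2$ converges in $C^1(\mathscr R)$ to
$$\Pi_0(r)=\frac1{2(\lambda+2\beta)}\sum_{k=1}^n\binom{n-1}{k-1}r^{k-1}(1-r)^{n-k}\alpha_k^2.$$
We have $\Pi_0'<0$, because $\alpha_k$ is strictly decreasing in $k$. So for large $a$, outputs and prices are positive and $\Pi'<0$. By Lemma 1, $R=\Pi^{-1}(C)$ is an equilibrium threshold. In each part below, we choose the two structures first and then take $a$ large.

*Part 1.* For small $\boldsymbol\epsilon\in\mathbb R^4$, put $\rho=1+\sum_{j=1}^4\epsilon_j\chi_j$, and let $h$ be the inverse of $x\mapsto x/\rho(x)$. Let $h(R)$ have density $\rho^2/I_0$ on $\mathscr R$, where $I_0=\int_{\mathscr R}\rho^2$. Then
$$\mathbb P(K=2,\ h(R)\in dx)=x^2\,dx/I_0.$$
By (4) and (A.4), the data from duopolies depend on $\boldsymbol\epsilon$ only through $I_0$.

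A monopolist's output does not depend on $M$, and $f^*$ is affine in $h(r)$. So the data from monopolies depend only on
$$\mathbb E[R(1-R)h(R)^j]=\frac1{I_0}\int_{\mathscr R}\big[x^{1+j}\rho(x)-x^{2+j}\big]dx,\qquad j=0,1.$$
The remaining probability belongs to $K=0$. The data therefore depend on $\boldsymbol\epsilon$ through three continuous functions. Applying the Borsuk–Ulam theorem on a small sphere gives the two structures.

*Part 2.* Replace $f(v|s)$ by the uniform density. Then $M$ is constant, and the data depend on $F_R$ only through its first $n$ moments. Compare the uniform density on $\mathscr R$ with a small smooth perturbation that is orthogonal to all polynomials of degree at most $n$. The function $\Pi$ is the same in both structures and is injective, so $F_C$ differs.

*Part 3.* Let $h$ be the identity, and keep $U$ independent of $(R,W)$. Define
$$\ell_k(r,w)=\alpha_kw-\tfrac{\gamma_k}{24}r,\qquad \mathcal D_k=\alpha_k\partial_r+\tfrac{\gamma_k}{24}\partial_w,$$
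so that $\mathcal D_k\ell_k=0$. By (4) and (A.4), the data from markets with $k\ge1$ entrants depend on the density $f_{R,W}$ only through the integrals
$$\iint r^je^{\mathbf it\ell_k(r,w)}f_{R,W}(r,w)\,dr\,dw,\qquad 0\le j\le2n,\quad t\in\mathbb R. \tag{A.5}$$

In the first structure, let $f_{R,W}$ be uniform on $\mathscr R\times[-1,1]$. In the second, add a small multiple of
$$\zeta=(\mathcal D_1\cdots\mathcal D_n)^{2n+1}\phi,$$
where $\phi\ge0$ is smooth, nonzero and compactly supported in the interior of this rectangle. The operators commute, and $\mathcal D_k^{2n+1}$ annihilates $r^je^{\mathbf it\ell_k}$ for $j\le2n$. Integration by parts shows that (A.5) is unchanged. Since $\ell_1=w$, the total mass and the distribution of $W$ are unchanged as well.

The distribution of $R$ does change, because
$$\int\zeta\,dw=(\alpha_1\cdots\alpha_n)^{2n+1}\,\partial_r^{\,n(2n+1)}\int\phi\,dw,$$
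and no derivative of a nonzero compactly supported function vanishes identically.

In (3), the expectation over $W$ is now conditional on $R=r$. Its conditional moments are smooth in $r$, so $\Pi/a^2$ still converges to $\Pi_0$ in $C^1$. For large $a$, the variables $C=\Pi(R)$ and $R$ carry the same information, and the proof of Lemma 1 shows that $R$ is an equilibrium threshold. Since $C/a^2\to\Pi_0(R)$ and $\Pi_0$ is injective, $F_C$ differs between the structures for large $a$.

*Part 4.* Let $R$ be uniform on $\mathscr R$. Put $d=n(n+1)/2$ and $h(s)=s+\sum_{j=1}^{d+1}\epsilon_j\chi_j(s)$. By (A.4), the joint distribution of $K$ and the entrants' costs depends on $\boldsymbol\epsilon$ only through the $d$ numbers
$$\mathbb E[R^k(1-R)^{n-k}h(R)^j],\qquad 1\le j\le k\le n.$$
The shocks $(U,W)$ are independent of these variables. Applying the Borsuk–Ulam theorem on a small sphere gives the two structures. ∎
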